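# CONDITION-FREE COMPLEXITY OF A RANDOMIZED HIGH-ORDER REGULARIZED SQP METHOD FOR ANALYTIC OPTIMIZATION ON BALLS AND BOXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equality constrained optimization over a ball or a box in $\mathbb R^n$, with real analytic data that may be nonconvex and arbitrarily degenerate. We describe a regularized SQP method that follows a homotopy path from a random starting point, with no merit function, filter or restoration phase. An iteration takes two matrix factorizations and a number of Taylor corrections that is logarithmic in $1/\epsilon$. We assume exact arithmetic, a known radius of analyticity and suitably scaled data. With probability at least $1-\epsilon$, the method returns an $\epsilon$-KKT point or an $\epsilon$-stationary point of the infeasibility. No constraint qualification, second order condition or error bound is needed, and no condition number enters the iteration count. For polynomial data of degree $D$, the count is $O(n^5D\Delta\log(n/\epsilon))$, where $\Delta\le(2D+1)^n$ is the algebraic degree of the path. It is $O(\log(1/\epsilon))$ uniformly over any analytic family parametrized by a compact box, and $O(\log^{n+2}(1/\epsilon))$ uniformly over all data bounded on a fixed complex neighborhood. The last two constants depend on the family and on the neighborhood, respectively.

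*2020 Mathematics Subject Classification.* 90C55, 90C30, 65H20, 65Y20.

*Key words and phrases.* Degenerate optimization, adaptive regularization, path following, global convergence, condition-free complexity.

## 1. Introduction

Consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in\Omega, \tag{1}$$

where $f$ and $c=(c^{(1)},\dots,c^{(m)})$ are real analytic near

$$\Omega=\{x\in\mathbb R^n:\ \|x_I\|\le1\ \text{for all } I\in\mathcal I\},$$

and $\mathcal I$ is a partition of $\{1,\dots,n\}$ into blocks. One block gives a ball and $n$ blocks give a box. The set $\Omega$ replaces the customary assumption of bounded iterates. It also accommodates inequality constraints through bounded slack variables.

Let $\mathcal L(x,y)=f(x)+y^Tc(x)$ and $\psi(x,g)=\max_{u\in\Omega}g^T(x-u)$. The KKT conditions are $c(x)=0$ and $\psi(x,\nabla_x\mathcal L(x,y))=0$. As is usual in complexity analysis (compare [3]), we call $x\in\Omega$ *$\epsilon$-stationary* if one of the following holds:

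$$\begin{aligned}
&\|c(x)\|\le\epsilon\ \text{ and }\ \psi(x,\nabla_x\mathcal L(x,y))\le\epsilon\ \text{ for some } y;\\
&\|c(x)\|>\epsilon\ \text{ and }\ \psi\big(x,\nabla c(x)c(x)/\|c(x)\|\big)\le\epsilon .
\end{aligned}\tag{2}$$

The Newton system of sequential quadratic programming (SQP) is singular when the constraint gradients are dependent. Stabilized and regularized methods [26, 12, 20] replace it by

$$\begin{pmatrix}H+\Sigma&\nabla c\\ \nabla c^T&-vI\end{pmatrix}\begin{pmatrix}d\\ y^+-y\end{pmatrix}=-\begin{pmatrix}\nabla_x\mathcal L\\ c\end{pmatrix}, \tag{3}$$

where $H=\nabla^2_{xx}\mathcal L$, $\Sigma\succeq0$ and $v>0$. Qiu and Chen [20] adapt $v$ at every iteration and allow it to increase. They prove global convergence of a penalty-free method under constant rank, consistent linearized constraints and second order sufficiency. They ask whether an interior point variant converges under similarly weak assumptions.

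Fast local convergence is now known for several kinds of degeneracy. Recent results treat stabilized SQP [27], Hölderian error bounds [15], corank-one singular systems [14] and semidefinite programs without strict complementarity [17]. These rates hold in neighborhoods that depend on the instance. They do not bound the total work as a problem approaches a more degenerate one. The available global bounds for smooth problems are negative powers of $\epsilon$ [3, 8, 18].

Near-degeneracy is a real obstacle. Take

$$c(x)=\big(x^{(2)}-(x^{(1)})^2,\ \ x^{(2)}-(x^{(1)})^2+\theta x^{(1)}\big),\qquad \theta>0,$$

and start at $(1/2,1/4)$, where $\|c\|=\theta/2$. The Jacobian is nonsingular everywhere. Yet $x^{(1)}$ changes by at most $2\sqrt\theta$ on any segment inside $\{\|c\|\le\theta/2\}$. Straight steps that stay in this set therefore need at least $1/(8\sqrt\theta)$ iterations to reduce the infeasibility by a factor of four.

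In this paper we show that the total work of a regularized SQP method can be made independent of degeneracy and near-degeneracy. The method follows an integral curve of the direction (3), with high-order corrections. We assume exact arithmetic, a known radius of analyticity and scaled data (Assumption 3.1). With probability at least $1-\epsilon$ over the starting point, it finds an $\epsilon$-stationary point within the following numbers of iterations (Theorem 4.1).

- For polynomial data of degree at most $D$, it takes $O(n^5D\Delta\log(n/\epsilon))$, where $\Delta$ is the algebraic degree of the curve.
- For an analytic family parametrized by a compact box, it takes $C\log(1/\epsilon)$, with one constant $C$ for all members.
- For all data bounded on a fixed complex neighborhood, it takes $C\log^{n+2}(1/\epsilon)$, where $C$ depends only on $\Omega$ and the neighborhood.

To our knowledge, these are the first global bounds polylogarithmic in $1/\epsilon$ for an SQP-type method on nonconvex problems that involve no regularity constant. Unlike the bounds in [3, 8, 18], they may be exponential in $n$. A general polynomial bound should not be expected, because finding KKT points of box constrained quadratic programs is CLS-complete [10].

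Several ingredients are classical. Probability-one homotopies [5, 25] give paths to stationary points, and limits of barrier paths for polynomial data are studied in [1]. Standard step counts for path following depend on condition numbers along the path [23]. We use the local coordinates of [22] and Taylor steps of the kind found in [7, 13, 24]. The analysis draws on Yomdin's quantitative Sard theorem [28] and his logarithmic bound for analytic charts [29]. Algebraic degree was used to bound the curvature of central paths in [9]. For polynomial data, algebraic algorithms already give condition-free bounds, and they find global solutions [21, 2]. Our method uses only linear solves and Taylor coefficients at the current point, and it is not restricted to polynomials.

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm and its operator norm. Components carry a superscript $(i)$. For a real set $E$, the set $E_r$ consists of the complex points within maximum-norm distance $r$ of $E$. From Section 2 on, all constants in $O(\cdot)$ are absolute.

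Section 2 describes the algorithm. Section 3 reduces its global convergence to a geometric property of the path. Section 4 verifies this property and proves the bounds. Section 5 discusses limitations.

## 2. Algorithm description

### 2.1. Regularization and computing step

Put

$$h=\tfrac12c^Tc,\qquad b_I(x)=1-x_I^Tx_I,\qquad \phi=-\tfrac12\sum_{I\in\mathcal I}\ln b_I .$$

Let $B(x)$ be the diagonal matrix with entry $b_I(x)$ at every index in $I$. In the interior of $\Omega$ we have $\nabla\phi=B^{-1}x$ and $\nabla^2\phi\succeq I$.

For $a\in\mathbb R^n$, consider the regularized KKT system

$$\nabla_x\mathcal L(x,y)+v(\nabla\phi(x)-a)=0,\qquad c(x)-vy=0. \tag{4}$$

Differentiating (4) along a solution curve with $\dot v=-v$ shows that $(\dot x,\dot y)$ solves (3) with $\Sigma=v\nabla^2\phi$. Thus the regularized SQP step is tangent to the curve wherever (3) is nonsingular.

Write $w=(x,v)$, and let $v(w)$ denote the last component of $w$. Eliminating $y$ turns (4) into $A(w)=a$, or equivalently $G(w)=0$, where

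$$A=\nabla\phi+\frac{\nabla f}{v}+\frac{\nabla h}{v^2},\qquad G=v^2B(A-a)=B(\nabla h+v\nabla f-v^2a)+v^2x. \tag{5}$$

The map $G$ is analytic also at $v=0$ and on the boundary of $\Omega$.

Define $\tau(w)$ by

$$\det\begin{pmatrix}G'(w)\\u^T\end{pmatrix}=-\tau(w)^Tu\quad\text{for all }u.$$

Its components are the signed maximal minors of $G'$, and $G'\tau=0$. Put $\Psi_i(w)=(G(w),w^{(i)})$ and $J_i=\Psi_i'$, so that $\det J_i=-\tau^{(i)}$.

The method moves in the direction $\tau$. On the curve, this decreases $v$ when the matrix in (3) has inertia $(n,m,0)$. At other points it may increase $v$.

At an iterate $w_k$, choose $i$ maximizing $|\tau^{(i)}(w_k)|$, and let $\sigma$ be the sign of this component. Solve

$$J_i(w_k)p_1=\begin{pmatrix}0\\ \sigma\end{pmatrix},\qquad J_i(w_k)p_j=-\begin{pmatrix}r_j\\0\end{pmatrix},\quad j=2,\dots,K, \tag{6}$$

where $r_j$ is the coefficient of $s^j$ in $G(w_k+p_1s+\dots+p_{j-1}s^{j-1})$. The $p_j$ are the Taylor coefficients of the curve $\Psi_i(w(s))=\Psi_i(w_k)+(0,\sigma s)$. Like a second order correction, they reuse the matrix of the first step.

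### 2.2. Step size

Let $\rho\in(0,1]$ be a radius of analyticity of the data, as in Assumption 3.1 below. The step size $\alpha$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ such that

$$|p_j|(4\alpha)^j\le\rho/4,\qquad j=1,\dots,K. \tag{7}$$

This rule involves no condition number and no merit function.

### 2.3. The whole algorithm

For $\epsilon\in(0,\frac12]$, set

$$v_*=\frac{\epsilon^2}{16n},\qquad \Lambda=\frac{2n}{\rho\epsilon},\qquad \ell=\lceil n^2\log_2\Lambda\rceil,\qquad K=\kappa\ell,$$

where the integer $\kappa$ is an absolute constant fixed in Lemma 3.5.

> **Algorithm 1.**
>
> Draw $x_0$ uniformly from $[-\frac1{2n},\frac1{2n}]^n$. Set $w_0=(x_0,1)$ and $a=A(w_0)$.
>
> For $k=0,1,2,\dots$:
>
> 1. Compute $i$, $\sigma$ and $\pi(s)=w_k+\sum_{j=1}^Kp_js^j$ from (6). Compute $\alpha$ from (7).
> 2. If $v(\pi(s))\le v_*$ for some $s\in[0,\alpha]$, let $s_*$ be the least such $s$. Choose $s\in[0,s_*]$ with $v(\pi(s))\le2v_*$. Return $(x,v)=\pi(s)$ and $y=c(x)/v$.
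> 3. Otherwise put $\bar w=\pi(\alpha)$ and $w_{k+1}=\bar w-J_i(\bar w)^{-1}(G(\bar w),0)$.

An iteration needs two factorizations and $K+1$ solves. Step 2 concerns one univariate polynomial and can be done with a Sturm sequence and bisection. If $G$ is evaluated by $T$ elementary operations, Taylor arithmetic gives all the $r_j$ in $O(TK^2)$ operations [11].

## 3. Global convergence

**Assumption 3.1.**

(A1) The functions $f$ and $h$ are holomorphic near $\Omega_\rho$ and real at real points.

(A2) On $\Omega_\rho$ we have $|\nabla f|\le\rho/4$ and $|\nabla h|\le\rho/4$.

Every real analytic problem satisfies (A1) for some $\rho$. Condition (A2) then holds after dividing $f$ and $c$ by a large number $M$. An $\epsilon/M$-stationary point of the scaled problem is $\epsilon$-stationary for the original one, so $M$ enters only inside logarithms.

Assumption 3.1 is in force from now on. The form $h=\frac12c^Tc$ is used only when we interpret the output.

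### 3.1. Preliminary results

Let $\mathcal W=\Omega\times[0,1]$. Since $|\nabla\phi(x_0)|\le2/3$, we have $|a|\le2$. Hence $|G|\le60n$ on $\mathcal W_\rho$. By Cauchy's estimates, $G'$ and $G''$ are bounded by $\Lambda^{O(1)}$ on $\mathcal W_{3\rho/4}$. Consequently $\tau$, $\tau'$ and the adjugate of $J_i$ are bounded there by $\Lambda^{O(n)}$.

We first record a quantitative inverse function theorem.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Let $w\in\mathcal W_{\rho/2}$ and $|\tau^{(i)}(w)|\ge\lambda$, where $0<\lambda\le1$. Put $\mu=\lambda\Lambda^{-C_0n}$.*

*On the ball $|u-w|\le\mu$, the map $\Psi_i$ is injective and $|\tau(u)-\tau(w)|\le\lambda/100$. Every $\xi$ with $|\xi-\Psi_i(w)|\le\mu^2$ has a preimage $u$ in this ball, and*

$$|u-w|\le|\xi-\Psi_i(w)|/\mu .$$

*The preimage is holomorphic in $\xi$, and real if $w$ and $\xi$ are real. The Newton step from $w$ for $\Psi_i=\xi$ ends within $|u-w|^2/\mu$ of $u$.*

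*Proof.* Cramer's rule gives $|J_i(w)^{-1}|\le\Lambda^{O(n)}/\lambda$. For large $C_0$, the ball lies in $\mathcal W_{3\rho/4}$, the estimate for $\tau$ holds, and

$$|J_i(w)^{-1}|\le\frac1{2\mu},\qquad |J_i(w)^{-1}(J_i(u)-J_i(w))|\le\frac{|u-w|}{2\mu}.$$

So $u\mapsto u-J_i(w)^{-1}(\Psi_i(u)-\xi)$ has Lipschitz constant at most $\frac12$ on the ball. It moves the center by at most $|\xi-\Psi_i(w)|/(2\mu)$. The claims follow from the contraction principle, the inverse function theorem and Taylor's formula. ∎

**Lemma 3.3.** *The vector $a$ has a density bounded by $(2n)^n$. The point $w_0$ is the only zero of $G$ in $\Omega\times\{1\}$, and $\tau^{(n+1)}(w_0)<0$. Every zero of $G$ in $\Omega\times(0,1]$ satisfies $b_I(x)\ge v^2/(6n)$ for all $I$.*

*Proof.* At a zero, (5) gives $v^2|x^{(j)}|\le3b_I(x)$ for $j\in I$. If $b_I\le3/4$, some $j\in I$ has $|x^{(j)}|\ge1/(2n)$. This proves the last claim.

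By (A2) and Cauchy's estimate, the eigenvalues of $\nabla^2f$ and $\nabla^2h$ lie in $[-\frac14,\frac14]$ on $\Omega$. Thus $A(\cdot,1)$ is the gradient of a function with Hessian $\succeq\frac12I$. It is therefore injective, with Jacobian determinant at least $2^{-n}$. This gives the density bound and the uniqueness. Finally, $\tau^{(n+1)}(w_0)=-\det(B\,\partial_xA)<0$. ∎

The next result takes the place of a constraint qualification.

**Theorem 3.4.** *There is $\lambda_0=2^{-O(\ell)}$ such that, with probability at least $1-\epsilon$,*

$$|\tau(w)|\ge\lambda_0\quad\text{at every zero } w \text{ of } G \text{ in }\Omega\times[v_*/2,1]. \tag{8}$$

*Proof.* By Lemma 3.3, these zeros lie in the convex set

$$S=\{x:\ b_I(x)\ge v_*^2/(24n)\ \text{for all } I\}\times[v_*/2,1].$$

Neither $S$ nor $A$ depends on $a$. On $S$, the derivatives $A'$ and $A''$ are bounded by $\Lambda^{O(1)}$.

Let $1/\eta$ be a positive integer. Let $Z\subset S$ be the set where all maximal minors of $A'$ have modulus at most $\eta$. At a zero of $G$ we have $G'=v^2BA'$. Hence $a\notin A(Z)$ implies (8) with $\lambda_0=\eta\Lambda^{-O(n)}$. It remains to bound the volume of $A(Z)$.

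Divide $[-1,1]^n\times[0,1]$ into cubes of side $\eta$. They form $(2/\eta)^n$ columns parallel to the $v$-axis. Consider

$$q(x,v)=v^{2n}\det\partial_xA=\det(v^2\nabla^2\phi+v\nabla^2f+\nabla^2h).$$

This is a polynomial of degree $2n$ in $v$, with leading coefficient at least $1$.

In a column that meets $S$, fix the $x$-component $\bar x$ of one point of $S$. Every $(x,v)\in Z$ in this column satisfies $|q(\bar x,v)|\le\eta\Lambda^{O(n)}$. So $v$ lies within $\eta^{1/(2n)}\Lambda^{O(1)}$ of a root of $q(\bar x,\cdot)$. Summing over the columns, $Z$ meets at most

$$\eta^{-n-1+1/(2n)}\Lambda^{O(n)}$$

cubes.

Let $Q$ be such a cube and $w\in Q\cap Z$. Then

$$A(Q\cap S)\subset A(w)+A'(w)[-\eta,\eta]^{n+1}+\Lambda^{O(1)}\eta^2[-1,1]^n .$$

The right side is a zonotope with $2n+1$ generators. Its volume is $2^n$ times the sum of the absolute determinants of all choices of $n$ generators. A determinant that uses only columns of $\eta A'(w)$ is at most $\eta^{n+1}$, since $w\in Z$. Every other one is at most $\eta^{n+1}\Lambda^{O(n)}$.

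With the density bound of Lemma 3.3, we obtain

$$\Pr\big(a\in A(Z)\big)\le\eta^{1/(2n)}\Lambda^{O(n)}.$$

This is at most $\epsilon$ for $\eta=2^{-C\ell}$, where $C$ is a large absolute integer. ∎

Let $\Gamma$ be the forward trajectory of $\dot w=\tau(w)$ from $w_0$, followed as long as $v>v_*/2$. It consists of zeros of $G$. By Lemma 3.3, it cannot reach the boundary of $\Omega$. It cannot return to $v=1$ either, since a first return would occur at $w_0$ with $\dot v\ge0$. Thus $\Gamma\subset\mathcal W$, and $\Gamma$ passes through no point twice.

Put

$$\Gamma_i=\{z\in\Gamma:\ |\tau(z)|<2|\tau^{(i)}(z)|\}.$$

For $z\in\Gamma_i$, let $\gamma_z$ be the local solution of $\Psi_i(\gamma_z(s))=(0,z^{(i)}+s)$ with $\gamma_z(0)=z$. It satisfies $\gamma_z'=\tau/\tau^{(i)}$.

Let $R_i(z)$ be the largest $R\le\rho/24$ such that $\gamma_z$ extends holomorphically to $|s|<R$ with

$$|\gamma_z'(s)|<3,\qquad \tau^{(i)}(\gamma_z(s))\ne0. \tag{9}$$

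On this disc, $\gamma_z$ stays in $\mathcal W_{\rho/8}$ and $G(\gamma_z)=0$. By inclusion of discs, $R_i$ is $1$-Lipschitz as a function of $w^{(i)}$ along any arc of $\Gamma_i$.

### 3.2. Well-definedness

We now show that an iteration advances along $\Gamma$ by a fixed fraction of $R_i$. This radius can be far larger than the region where Newton's method converges.

For use in Section 4, we let the algorithm run from $w_0$ with a perturbed map $\hat G$ in place of $G$. We require $\hat G$ to be holomorphic near $\mathcal W_\rho$, real at real points, and to satisfy

$$|\hat G-G|\le4^{-K}\quad\text{on }\mathcal W_\rho. \tag{10}$$

Hats mark the objects built from $\hat G$. Lemma 3.2 applies to $\hat G$ as well.

Call a positive number *moderate* if it is at least $2^{-O(\ell)}$. Call a quantity *negligible* if its norm is at most $2^{O(\ell)-K}$. The constants here depend on neither $k$ nor $\kappa$. Only finitely many of them occur below, so for large $\kappa$ each negligible quantity is smaller than each moderate one.

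**Lemma 3.5.** *The following holds for a sufficiently large absolute $\kappa$. Suppose that (8) holds and that $w_k$ is real, with*

$$|w_k-z|\le2^{-K}\quad\text{for some } z\in\Gamma \text{ with } v(z)\ge\tfrac34v_*. \tag{11}$$

*Then iteration $k$ is well defined.*

*(a) If it stops, the output satisfies $x\in\operatorname{int}\Omega$, $0<v\le2v_*$ and $|B(x)^{-1}\hat G(x,v)|\le v^2$.*

*(b) Otherwise (11) holds for $w_{k+1}$ and a later point $z^+$ of $\Gamma$. Moreover, $z\in\Gamma_i$ and $R=R_i(z)$ is moderate. Between $z$ and $z^+$ there is an arc of $\Gamma_i$ on which $R_i\le2R$ and $w^{(i)}$ changes by $R/20$.*

*Proof.* **Step 1: the coordinate.** The difference $\hat\tau(w_k)-\tau(z)$ is negligible and $|\tau(z)|\ge\lambda_0$. Hence $\tau^{(i)}(z)$ has sign $\sigma$, and $|\tau(z)|\le1.1|\tau^{(i)}(z)|$. So $z\in\Gamma_i$, and Lemma 3.2 shows that $R$ is moderate. Write $\gamma=\gamma_z$.

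**Step 2: the step size.** Let $T_0=\Lambda^{O(n)}$ bound $|\tau|$ on $\mathcal W_{\rho/2}$. By (9), the function $\log(T_0/|\tau^{(i)}(\gamma(s))|)$ is harmonic and nonnegative on $|s|<R$. By Harnack's inequality, on $|s|\le R/2$ it is at most three times its value at $0$. Hence $|\tau^{(i)}(\gamma(s))|$ is moderate on that disc, and so is $|\hat\tau^{(i)}(\gamma(s))|$.

For $|s|\le R/2$, the vector $\hat\Psi_i(w_k)+(0,\sigma s)$ differs negligibly from $\hat\Psi_i(\gamma(\sigma s))$. By Lemma 3.2, it has a preimage $\tilde\gamma(s)$ at negligible distance from $\gamma(\sigma s)$. Local uniqueness shows that $\tilde\gamma$ is holomorphic and that $\tilde\gamma(0)=w_k$. Its Taylor coefficients are therefore the $p_j$.

Since $|\tilde\gamma-w_k|\le\rho/4$, Cauchy's estimate gives $|p_j|\le(\rho/4)(2/R)^j$. Every step size up to $R/8$ thus satisfies (7), and

$$\alpha\ge R/16. \tag{12}$$

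In particular, $\alpha$ is moderate.

**Step 3: the residual.** On the complex disc $|s|\le2\alpha$, (7) gives

$$|\pi(s)-w_k|\le\rho/4,\qquad|\pi'(s)|\le1/(4\alpha).$$

So $\pi(s)\in\mathcal W_{\rho/2}$. The function $E(s)=\hat G(\pi(s))-\hat G(w_k)$ and its derivative are bounded by $2^{O(\ell)}$ on this disc. Both vanish to order at least $K$ at $0$. By the Schwarz lemma, both are negligible on $|s|\le\alpha$. By (10) and (11), so are $G(\pi)$ and $G'(\pi)\pi'$.

Multiply the identity $J_i(\pi)\pi'=(G'(\pi)\pi',\sigma)$ by the adjugate of $J_i(\pi)$. It follows that $\tau^{(i)}(\pi)\pi'-\sigma\tau(\pi)$ is negligible. Therefore, for $s\in[0,\alpha]$,

$$|\tau(\pi(s))|\ge\lambda_0/2\quad\Longrightarrow\quad|\tau^{(i)}(\pi(s))|\ge\lambda_0\alpha. \tag{13}$$

**Step 4: the arc follows $\Gamma$.** Put $\bar s=s_*$ if the algorithm stops, and $\bar s=\alpha$ otherwise. On $[0,\bar s]$ we have $v(\pi(s))\ge\frac23v_*$. Let $[0,s_1]$ be the largest initial subinterval of $[0,\bar s]$ on which $|\tau(\pi(s))|\ge\lambda_0/2$.

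For $s\in[0,s_1]$, (13) and Lemma 3.2 give a real point $\zeta(s)$, at negligible distance from $\pi(s)$, with

$$\Psi_i(\zeta(s))=(0,z^{(i)}+\sigma s).$$

By local uniqueness, $\zeta$ is smooth and $\zeta(0)=z$. The component $\tau^{(i)}(\zeta(s))$ does not vanish, so it keeps the sign $\sigma$. Hence $\zeta'=\sigma\tau/\tau^{(i)}$ is a positive multiple of $\tau$. Since $v(\zeta(s))>v_*/2$, the curve $\zeta$ runs forward along $\Gamma$.

Now (8) gives $|\tau(\pi(s_1))|>\lambda_0/2$, so $s_1=\bar s$. Part (a) follows from this, from Step 3 and from the lower bound on $b_I$ in Lemma 3.3.

**Step 5: the correction.** Suppose that the algorithm does not stop. Put $\alpha^+=\alpha+\sigma(w_k^{(i)}-z^{(i)})$, so that $|\alpha^+-\alpha|\le2^{-K}$. If necessary, extend $\zeta$ to $\alpha^+$ by Lemma 3.2 at $\bar w$.

The point $z^+=\zeta(\alpha^+)\in\Gamma$ has the same $i$th component as $\bar w$ and lies at negligible distance from it. In particular, $v(z^+)\ge\frac34v_*$. By Lemma 3.2, the Newton step for $G$ from $\bar w$ ends within $2^{O(\ell)-2K}$ of $z^+$. By (10), the Newton step for $\hat G$ differs from it by at most $2^{O(\ell)-2K}$. Hence $|w_{k+1}-z^+|\le2^{-K}$.

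By (12), $\alpha^+\ge R/20$. For $0\le s\le R/20$ we have $\zeta(s)=\gamma(\sigma s)$. There, (9) and the Schwarz lemma give $|\gamma'|\le1.1+4.1/20<2$. So this arc lies in $\Gamma_i$, and the Lipschitz property gives $R_i\le2R$ on it. ∎

### 3.3. Global convergence theorem

The iteration count is governed by how much of the path has a small radius. Consider the following condition, for a number $N\ge1$:

$$\int_{\mathbb R}\#\{z\in\Gamma_i:\ z^{(i)}=t,\ R_i(z)\le r\}\,dt\le Nr\qquad\text{for all } i \text{ and all } r>0. \tag{14}$$

Section 4 shows that it always holds with a finite $N$.

**Theorem 3.6.** *Suppose that (8), (10) and (14) hold. Then Algorithm 1, run with $\hat G$, stops after $O(nN\ell)$ iterations. Suppose also that $\hat G$ is the map (5) built from $x_0$ for a problem (1) satisfying Assumption 3.1. Then the output is $\epsilon$-stationary for that problem.*

*Proof.* Condition (11) holds for $k=0$ with $z=w_0$. So Lemma 3.5 applies to every iteration, and the arcs in its part (b) have disjoint interiors.

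Fix $i$ and $r$. Consider the nonfinal iterations that use coordinate $i$ and have $R\in(r/2,r]$. Each contributes at least $r/40$ to the integral in (14) with threshold $2r$. There are thus at most $80N$ of them. Since $R$ is moderate, $O(\ell)$ dyadic values of $r$ suffice. Summing over $i$ proves the count.

Now let $f$, $c$, $h$ and $A$ refer to the problem that defines $\hat G$. At the output, Lemma 3.5(a) gives $|A(x,v)|\le3$. Moreover $\nabla_x\mathcal L(x,y)=v(A-\nabla\phi)$. The function $\psi(x,\cdot)$ is sublinear, and

$$\psi(x,g)\le2n|g|,\qquad \psi(x,-\nabla\phi)=\sum_I\frac{\|x_I\|}{1+\|x_I\|}\le\frac n2 .$$

Using $\nabla h=v(\nabla_x\mathcal L-\nabla f)$, we obtain

$$\psi(x,\nabla_x\mathcal L)\le7nv\le\epsilon^2,\qquad\psi(x,\nabla h)\le8nv\le\epsilon^2. \tag{15}$$

The first inequality gives (2) when $\|c(x)\|\le\epsilon$. The second gives it otherwise. ∎

A constraint qualification is needed only to obtain exact multipliers in the limit.

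**Corollary 3.7.** *For a fixed problem, let $x^*$ be a limit of outputs from Theorem 3.6 as $\epsilon\to0$. Then $x^*$ is stationary for $h$ on $\Omega$. Suppose that $x^*$ is feasible and that, for $x\in\Omega$ near $x^*$, the distance to the feasible set is at most $\beta\|c(x)\|$. Then $x^*$ is a KKT point.*

*Proof.* The first claim follows from (15). For an output $x$ near $x^*$, let $u$ be a nearest feasible point. Then $\nabla c(x)^T(x-u)=c(x)+o(\|c(x)\|)$. Since $c(x)=vy$,

$$7nv\ge\nabla_x\mathcal L^T(x-u)\ge\tfrac12v\|y\|^2-\beta v\|\nabla f(x)\|\,\|y\|.$$

So the multipliers are bounded, and we may pass to the limit in (15). ∎

## 4. Iteration bounds

For polynomial data, $w_0$ is a smooth point of the complex algebraic set $\{G=0\}$. The unique irreducible component through $w_0$ is a curve $\mathcal C$, and it contains the analytic arc $\Gamma$. Let $\Delta$ be its degree.

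Our main result is the following.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $0<\epsilon\le\frac12$. In each case below, with probability at least $1-\epsilon$, Algorithm 1 in exact arithmetic returns an $\epsilon$-stationary point within the stated number of iterations.*

*(i) If $f$ and $c$ are polynomials of degree at most $D$, with $D\ge2$ and $\rho=1$, the number is*

$$O\big(n^5D\,\Delta\log(n/\epsilon)\big),\qquad\text{where }\Delta\le(2D+1)^n .$$

*(ii) Let $\Theta$ be a compact box, and let $f(x,\theta)$ and $c(x,\theta)$ be real analytic near $\Omega\times\Theta$. Suppose that all members satisfy Assumption 3.1 with the same $\rho$. Then the number is at most $C\log(1/\epsilon)$, where $C$ depends on the family but not on $\theta$ or $\epsilon$.*

*(iii) If $f$ and $h$ are holomorphic near $\Omega_{2\rho}$, with $|\nabla f|,|\nabla h|\le\rho/8$ there, the number is at most $C\log^{n+2}(1/\epsilon)$. Here $C$ depends only on $n$ and $\rho$.*

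In (ii), a common $\rho$ and a common scaling always exist by compactness. In (i), if all coefficients are bounded by $M_0\ge1$, the scaling $M=4(m+1)M_0(3n+1)^D$ suffices.

We prove the theorem through two lemmas that verify (14).

**Lemma 4.2.** *Let $f$ and $h$ be polynomials of degrees at most $D$ and $2D$, with $D\ge2$. Then $\Delta\le(2D+1)^n$, and (14) holds with $N=O((n^2D+1/\rho)\Delta)$.*

*Proof.* The components of $G$ have degree at most $2D+1$, so Bézout's inequality bounds $\Delta$. The components of $\tau$ have degree at most $d=2nD$. Fix $i$ with $\Gamma_i\ne\emptyset$.

Let $X$ be the normalization of the projective closure of $\mathcal C$. It is a compact Riemann surface of some genus $g$, on which the $w^{(j)}$ are meromorphic. At a point where some $w^{(j)}$ has a pole, let $\nu$ be the largest pole order. These numbers $\nu$ sum to $\Delta$. Hence a polynomial of degree $d'$ in $w$ either vanishes identically on $X$ or has at most $d'\Delta$ zeros.

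*The genus.* We use the standard count for invariant curves of polynomial vector fields (compare [4]). The meromorphic form $\omega=dw^{(i)}/\tau^{(i)}$ satisfies $dw^{(j)}=\tau^{(j)}\omega$ for every $j$. There are three kinds of points.

- Over a finite point $p$ with $\tau^{(j)}(p)\ne0$ for some $j$, the function $w^{(j)}$ is a local coordinate. So $\omega$ has order $0$.
- Over a finite point $p$ with $\tau(p)=0$, choose $j$ minimizing the order $\nu'$ of $w^{(j)}-p^{(j)}$. Then $dw^{(j)}$ has order $\nu'-1$ and $\tau^{(j)}$ has order at least $\nu'$. So $\omega$ has negative order.
- At a pole, choose $j$ with pole order $\nu$. Then $\omega$ has order at most $-\nu-1+d\nu$.

Summing the orders gives $2g-2\le d\Delta$.

*Marked points.* Mark all poles of the coordinates and all zeros of

$$\Phi=\tau^{(i)}\prod_{j\ne i}\big((\tau^{(j)})^2-9(\tau^{(i)})^2\big).$$

Since $\Phi\ne0$ on $\Gamma_i$, at most $\Delta+(2n+1)d\Delta$ points are marked. At unmarked points, $w^{(i)}$ is a local coordinate.

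Let $e(P)$ be the local degree of $w^{(i)}$ at $P\in X$. The map $w^{(i)}$ has degree at most $\Delta$. The Riemann–Hurwitz formula therefore gives $\sum_P(e(P)-1)\le(d+2)\Delta$. Thus

$$\sum_{P\text{ marked}}e(P)=O(n^2D\Delta). \tag{16}$$

*The radius.* For $z\in\Gamma_i$, let $r(z)$ be the radius of the largest disc about $z^{(i)}$ on which the local inverse of $w^{(i)}$ at $z$ extends with unmarked values. For $|s|<r(z)$, each component of $\gamma_z'(s)$ is holomorphic and omits the values $\pm3$. At $s=0$ it has modulus less than $2$.

By Schottky's theorem, such functions are uniformly bounded on the disc of half the radius. Cauchy's estimate then gives an absolute $\chi>0$ such that $|\gamma_z'(s)|<3$ for $|s|<\chi r(z)$. Hence

$$R_i(z)\ge\min\{\rho/24,\ \chi r(z)\}. \tag{17}$$

*Counting.* Suppose that $r(z)$ is finite. Since $w^{(i)}$ is a finite branched covering, each radius of the disc lifts to a path with an endpoint in $X$. At least one endpoint $P$ is marked, since otherwise the inverse would extend to a larger disc. Assign $z$ to such a $P$. Then $|z^{(i)}-w^{(i)}(P)|=r(z)$.

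Fix $P$ and a real $t$. Distinct points with $z^{(i)}=t$ that are assigned to $P$ give distinct lifts of the half-open segment from $t$ to $w^{(i)}(P)$. These lifts are disjoint, because they pass only through unmarked points. They all tend to $P$, so there are at most $e(P)$ of them.

For $r<\rho/24$, (17) now bounds the integral in (14) by $2(r/\chi)\sum_{P\text{ marked}}e(P)$. For $r\ge\rho/24$, the integral is at most $2\Delta\le48\Delta r/\rho$. Together with (16), this proves the lemma. ∎

For families we use the preparation theorem of Lion–Rolin and Parusiński, in the following form [16, 6]. Take finitely many globally subanalytic functions of $(p,t)$, with $t\in\mathbb R$, on a common domain. This domain has a finite partition into cells whose fibers over $p$ are either single points or open intervals. On each cell of the second kind, there is a function $t_0(p)$ with $t\ne t_0(p)$ throughout the cell, and each given function has the form

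$$g_0(p)\,|t-t_0|^{q_0}\,U\big(g_1(p)|t-t_0|^{q_1},\dots,g_l(p)|t-t_0|^{q_l}\big). \tag{18}$$

Here the $q_j$ are rational and the argument of $U$ is bounded. The function $U$ is analytic and nonzero on a neighborhood of the closure of the range of this argument.

**Lemma 4.3.** *In the setting of Theorem 4.1(ii), condition (14) holds with $N$ independent of $\theta$, $a$ and $\epsilon$.*

*Proof.* Put $p=(\theta,a)\in\Theta\times[-2,2]^n$ and fix $i$. The set

$$\{(p,w):\ w\in\mathcal W,\ G=0,\ \tau^{(i)}\ne0\}$$

is globally subanalytic, and its fibers over $(p,w^{(i)})$ are discrete. By cell decomposition, it is a finite union of graphs $w=\xi(p,t)$ of continuous globally subanalytic maps with $\xi^{(i)}=t$. Let $N_1$ be the number of graphs.

On each graph, apply the preparation theorem to $\tau^{(i)}(\xi)$ and to all the quotients $\tau^{(j)}(\xi)/\tau^{(i)}(\xi)$. For given $p$, collect the centers $t_0(p)$ and all one-point fibers in a set $Y(p)$. Its size is bounded by a number $N_2$ independent of $p$.

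Each $U$ extends holomorphically to a complex neighborhood of a compact set on which it is bounded away from zero. So there is one $\chi>0$ with the following property. When $t$ is replaced by $t+s$, each expression (18) extends holomorphically to $|s|<\chi|t-t_0|$. The extension equals its value at $s=0$ times a factor within $1/3$ of $1$.

Let $z=\xi(p,t)\in\Gamma_i$ with $t\notin Y(p)$. By continuity and local uniqueness, $\gamma_z(s)=\xi(p,t+s)$ for small real $s$. The prepared quotients are thus the components of $\gamma_z'$. Integrating their extensions extends $\gamma_z$ with $|\gamma_z'|<8/3$. For $|s|<\rho/24$, the identity theorem shows that $\tau^{(i)}(\gamma_z)$ equals the extension of $\tau^{(i)}(\xi)$, which has no zero. Hence

$$R_i(z)\ge\min\{\rho/24,\ \chi\operatorname{dist}(z^{(i)},Y(p))\}.$$

The integral in (14) is therefore at most $N_1(2N_2/\chi+48/\rho)\,r$. ∎

*Proof of Theorem 4.1.* Parts (i) and (ii) follow from Theorems 3.4 and 3.6 with $\hat G=G$, together with Lemmas 4.2 and 4.3.

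For (iii), we use the uniform Bernstein–Walsh–Siciak theorem [19]. For a compact convex set $E\subset\mathbb C^n$ and an open neighborhood $V$, there are $C_1$ and $\vartheta<1$ with the following property. Every holomorphic function bounded by $1$ on $V$ is within $C_1\vartheta^D$ on $E$ of a polynomial of degree at most $D$.

Apply this to fixed multiples of $f-f(0)$ and $h-h(0)$, with $E=\Omega_{3\rho/2}$ and $V$ the interior of $\Omega_{2\rho}$. Averaging each polynomial with its conjugate makes its coefficients real. By Cauchy's estimate, we obtain real polynomials $\bar f$ and $\bar h$ whose gradients are within $4^{-K}/(100n)$ of $\nabla f$ and $\nabla h$ on $\Omega_\rho$. Their degree $D$ is at most $C_2\log(1/\epsilon)$, where $C_2$ depends only on $\Omega$ and $\rho$. For each $n$ there are only finitely many sets $\Omega$.

The pair $(\bar f,\bar h)$ satisfies Assumption 3.1 and does not depend on $x_0$. Let $G$ be the map (5) built from this pair and $x_0$. Let $\hat G$ be the map built from $(f,h)$ and the same $x_0$, which is the one the algorithm uses. Then (10) holds. Theorems 3.4 and 3.6 and Lemma 4.2 give the bound

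$$O\big(n\,(n^2D+1/\rho)\,(2D+1)^n\,\ell\big)\le C\log^{n+2}(1/\epsilon).\qquad∎$$

Structure in the problem lowers $\Delta$, and the algorithm benefits without being told about it.

**Corollary 4.4.** *In Theorem 4.1(i), let $D=2$. Let $q$ be the number of blocks of $\Omega$ plus the number of constraints that are not affine. Then*

$$\Delta\le2^{q+1}\binom{n+q+2}{q+2}.$$

*So for fixed $q$, with probability at least $1-\epsilon$, Algorithm 1 finds an $\epsilon$-stationary point in a number of arithmetic operations polynomial in $n$, $m$ and $\log(1/\epsilon)$.*

*Proof.* Introduce the variables $u=v^2$, $\beta_I=u/b_I(x)$ for each block, and $\lambda_j=c^{(j)}(x)$ for each nonaffine constraint. Together with $v$, they form a group of $q+2$ variables.

In $x$ and this group, the $n$ equations $B^{-1}G=0$ have bidegree at most $(1,1)$. The $q+1$ defining relations, with denominators cleared, have bidegree at most $(2,2)$.

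A generic hyperplane in $(x,v)$ adds one equation of bidegree $(1,1)$. It meets $\mathcal C$ in $\Delta$ points at which $\tau\ne0$ and all $b_I\ne0$. These points lift to isolated solutions of the enlarged system. The bihomogeneous Bézout bound gives the claim. The operation count follows from Section 2.3. ∎

## 5. Final remarks

For scaled analytic data on a ball or a box, a regularized SQP method can reach approximate stationarity, with high probability, at a cost that does not depend on how degenerate the problem is. The singularities that slow the path are few in the sense of (14), and Taylor steps pass each of them in logarithmically many iterations.

The result has clear limits. Like the global theorem of [20], it gives first order stationarity, and the output may be an infeasible stationary point. The method is not a descent method and may end at a saddle point. The constant in Theorem 4.1(ii) is not explicit. We have not optimized $\kappa$ or the powers of $n$, analyzed rounding errors, or run numerical experiments.

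Two questions seem worth pursuing. One is whether the same uniform bounds hold for second order stationary points. The other is whether $\log(1/\epsilon)$ in Theorem 4.1(ii) can be replaced by a power of $\log\log(1/\epsilon)$ without losing uniformity.
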